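# Convergence of Gradient Descent on the Edge of Stability Is Undecidable

Claude

*Autonomous unpublished manuscript*

## Abstract

Near a manifold of minimizers, gradient descent on the Edge of Stability (EoS) is usually described as an oscillation across the manifold together with a drift toward lower sharpness. Gan (2026a) turns this description into a convergence criterion at the threshold $\eta\lambda_{\max}=2$: the first Lyapunov coefficient should be positive, and the tangential gradient of the sharpness should be nonzero. We show that this criterion cannot be completed to an effective necessary and sufficient one. For every polynomial vector field $V$, we construct a polynomial least-squares loss whose minimizers form a hyperplane with rank-one Hessian. Both conditions hold at every minimizer except the flattest ones. From an open set of initializations, the loss tends to zero while the iterates follow $V$ along the flattest minimizers for an infinite time. Combined with a recent theorem on polynomial differential equations, this shows that local convergence at the threshold is undecidable in a fixed dimension and degree. When convergence does hold, its radius has no computable lower bound.

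## 1 Introduction

Neural networks are commonly trained with a learning rate $\eta$ for which the sharpness $\lambda_{\max}$, the top eigenvalue of the Hessian, reaches $2/\eta$ (Cohen et al., 2021). The descent lemma gives no guarantee in this Edge of Stability regime. Whether the iterates converge depends on higher derivatives of the loss, and one would like to know exactly how.

Gan (2026a) studies the question near a manifold $\mathcal M$ of minimizers under two standing assumptions. The top Hessian eigenvalue is simple (*spectral gap*), and the kernel of the Hessian is the tangent space of $\mathcal M$ (*Morse–Bott*). Theorem 4.4 of that paper concerns a point $x_*\in\mathcal M$ at which:

1. the first Lyapunov coefficient $c_1(x_*)$ is positive;
2. the gradient of the sharpness along $\mathcal M$ is nonzero.

It states that gradient descent with $\eta=2/\lambda_{\max}(x_*)$ converges to a point of $\mathcal M$ from every initialization in some neighborhood of $x_*$. We call this conclusion *local convergence at the threshold*.

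In a classical flip bifurcation, one handles a vanishing Lyapunov coefficient by computing the next one. It is natural to hope for a similar procedure here, at least for polynomial losses. The degenerate points matter, because Condition 2 fails at every flattest minimizer.

We show that no such procedure exists, even when both standing assumptions hold and the Hessian has only one nonzero eigenvalue. The amplitude of the period-two oscillation can itself oscillate. This slower oscillation can push the iterates along $\mathcal M$ according to any prescribed vector field, and it can decay slowly enough that the motion never ends.

We prove three results.

- **The drift is universal** (Theorem 4.5). Every polynomial vector field on $\mathbb R^n$ is the drift of gradient descent, exactly at the threshold, for a polynomial loss on $\mathbb R^{2n+5}$. On the basin of any attractor, the iterates follow the field for an infinite time with summable errors, while the loss tends to zero.
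- **Local convergence at the threshold is undecidable** (Theorem 4.6). This holds in a fixed dimension, for rational polynomial losses of degree at most 138, at a limit of points satisfying Conditions 1 and 2.
- **The radius of convergence has no computable lower bound** (Corollary 4.7).

## 2 Related Work

**Convergence at the threshold.** Chen & Bruna (2023) and Mulayoff & Stich (2026) give conditions for stable period-two oscillations, and Gan (2026b) treats losses of the form $f(xy)$. Besides Gan (2026a), the closest results are those of MacDonald et al. (2025) and MacDonald & Vidal (2026) on least squares. The latter prove convergence at rate $\Theta(t^{-1/2})$ to a point on a manifold of flattest minimizers. Their hypotheses include a positive flip coefficient and nondegenerate growth of the sharpness away from that manifold. Our losses belong to the same least-squares setting, with a single residual, and show what can happen without these nondegeneracy hypotheses.

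**Drift and oscillation.** Sharpness-reducing drift is analyzed by Arora et al. (2022) and Damian et al. (2023). The latter also find a slow oscillation of the amplitude, driven by progressive sharpening. Regis & Chewi (2026) model the center and amplitude of the oscillation by a differential equation. Chaotic behavior at large learning rates is studied by Chen et al. (2023) and Liang & Montúfar (2025). In our examples the motion persists while the loss tends to zero and $\eta\lambda_{\max}\to2$. Under strong descent conditions, by contrast, bounded iterates on an analytic loss always converge (Absil et al., 2005).

**Undecidability of stability.** Ahmadi (2012) proved that asymptotic stability of cubic vector fields is NP-hard to decide. Korda (2026) proved Arnold's conjecture that Lyapunov stability of polynomial vector fields is undecidable. Shevchenko et al. (2026) proved undecidability of global asymptotic stability for homogeneous fields, and we use their theorem. These works allow general vector fields. Our task is to realize such fields by a gradient map with a single oscillating direction, while controlling every nearby orbit for all time.

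**Borrowed ideas.** Our conserved quadratic is a sign-reversed form of the balancedness laws that come from rescaling symmetries (Du et al., 2018; Kunin et al., 2021). Producing net motion from two out-of-phase oscillations is the geometric-phase mechanism of Shapere & Wilczek (1989) and Brockett (1989). The aim of embedding arbitrary flows in a structured class of systems follows Tao (2017).

## 3 Amplitude Dynamics

This section describes the oscillator that drives the construction. The proofs of all numbered results are in Appendix A.

Write the parameters as $x=(p,y,z)$ with $p\in\mathbb R$. Given a polynomial $g$ that is even in $p$, consider

$$\mathcal L=\tfrac12\big(p(1+g+g^2)\big)^2=\tfrac12p^2\chi(g),\qquad \chi(g)=(1+g+g^2)^2. \tag{1}$$

Since $1+g+g^2>0$, the global minimizers form the hyperplane $\mathcal M=\{p=0\}$. Unless stated otherwise, we run gradient descent with $\eta=2$.

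**Ascent and descent.** The update commutes with the reflection $p\mapsto-p$. We remove the alternation of signs by replacing $p_t$ with $(-1)^tp_t$. Put $G=p^2g$ and $\theta=\chi'(g)=2+O(g)$, and let $\Delta$ denote the change in one step. Differentiating (1) gives

$$\Delta p=\theta\,\partial_pG-2pg^2(3+4g+3g^2),\qquad \Delta y=-\theta\nabla_yG,\qquad \Delta z=-\theta\nabla_zG. \tag{2}$$

To leading order, the amplitude $p$ ascends $G$ and the other coordinates descend it. This one reversed sign permits recurrent motion.

**A conserved quadratic.** Take three coordinates $u,v,r$ of $y$, and write $\xi=(p,u,v,r)$. Assign these variables the weights $1,-1,-1,-5$. For $\delta>0$, define

$$\psi=p^2r-v^3,\qquad P=uv^2\psi+\frac\delta2\psi^2+\frac{u^4v^2}{3\delta^3}+\frac{\delta^5}2v^6,\qquad G_0=p^8v^2P. \tag{3}$$

Every monomial of $G_0$ has degree 16 and weight zero. The second property implies that the vector field

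$$Z=(\partial_pG_0,\,-\partial_uG_0,\,-\partial_vG_0,\,-\partial_rG_0)$$

conserves the positive definite form $\|\xi\|_*^2=p^2+u^2+v^2+5r^2$.

**Proposition 3.1.** *For all sufficiently small $\delta>0$, the restriction of $Z$ to the ellipsoid $\|\xi\|_*=1$ has an asymptotically stable periodic orbit. On this orbit $p>0$ and $v>0$, and $u$ changes sign.*

We fix one such rational $\delta$ for the rest of the paper. By homogeneity, every smaller ellipsoid carries a copy of the orbit.

## 4 Application to Gradient Descent

### 4.1 The Loss

Let $V$ be a polynomial vector field on $\mathbb R^n$. Take $z\in\mathbb R^n$ and $y=(u,v,r,w)$ with $w\in\mathbb R^{n+1}$. Writing $P_u=\partial_uP$, set

$$a(z)=(1,z),\qquad b(z)=\big(-\langle z,V(z)\rangle,\,V(z)\big),$$

$$\sigma_1=u^3,\qquad \sigma_2=-p^2P_u,\qquad e=w-\sigma_1a(z)-\sigma_2b(z).$$

Let $\mathcal L_V$ be the loss (1) on $\mathbb R^{2n+5}$ with

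$$g=p^6v^2P+\tfrac12p^4|e|^2+\big[(1-p^2)|y|^{24}-p^{24}\big]. \tag{4}$$

The first term runs the oscillator. The second makes $w$ track two oscillating signals, and the reaction to this tracking moves $z$. The bracketed term slowly damps the oscillator.

**Lemma 4.1.** *For every $V$, the following hold.*

1. *On $\mathcal M$, the Hessian has rank one and its kernel is the tangent space. The sharpness is $\chi(|y|^{24})$.*
2. *The flattest minimizers form the subspace $\mathcal F=\{p=0,\ y=0\}$, where the threshold learning rate is $2$.*
3. *Conditions 1 and 2 hold on all of $\mathcal M\setminus\mathcal F$. Both quantities vanish on $\mathcal F$.*
4. *The normal line to $\mathcal M$ at a point of $\mathcal F$ is invariant. Gradient descent acts on it by the locally attracting map $p\mapsto-p+52p^{25}+O(p^{49})$.*
5. *At every point of $\mathcal M$, the derivatives of $\mathcal L_V$ of order at most seven are independent of $V$.*

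### 4.2 Universal Drift

We measure the distance to $\mathcal F$ by

$$\rho^2=p^2+u^2+v^2+5r^2+3|w|^2 .$$

Fix a closed ball $B\subset\mathbb R^n$, and let $t_B\le\infty$ be the first time at which $z_t\notin B$. The next three lemmas concern initializations with $z_0\in B$, $p_0\ne0$ and $\rho_0<\rho_*$. The positive constants $\rho_*$ and $C$ depend only on $V$ and $B$.

First, the iterates approach $\mathcal F$.

**Lemma 4.2.** *For $k\le t\le t_B$, we have $\rho_t\le\sqrt2\,\rho_k$. If $t_B=\infty$, then $\rho_t\to0$.*

Second, after a small change of coordinates, the motion along $\mathcal F$ is an Euler scheme for $V$ with nonnegative steps and summable errors. This holds for all of the initializations above, including those far from the periodic orbit.

**Lemma 4.3.** *There are points $\tilde z_t$ with $|\tilde z_t-z_t|\le C\rho_t^4$ for $t\le t_B$ such that, for $t<t_B$,*

$$\tilde z_{t+1}=\tilde z_t+\mu_tV(\tilde z_t)+\epsilon_t,\qquad \mu_t=\big(6\theta p^{10}u^2v^2P_u^2\big)(x_t)\ge0. \tag{5}$$

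*Moreover, $\sum_{t<t_B}(|\epsilon_t|+\mu_t^2)\le C\rho_0$.*

Third, for an open set of initializations this scheme runs for an infinite time.

**Lemma 4.4.** *There is a nonempty open cone $\mathcal K\subset\{(p,y):p>0\}$, depending only on $V$ and $B$, such that $(p_0,y_0)\in\mathcal K$ and $t_B=\infty$ imply $\sum_t\mu_t=\infty$.*

Together, the lemmas transfer the attractors of $V$ to gradient descent.

**Theorem 4.5.** *Let $\mathcal A$ be a compact, invariant, asymptotically stable set of a polynomial vector field $V$. Let $K$ be a compact subset of its basin. There are $\rho_*>0$ and a nonempty open cone $\mathcal K$ such that gradient descent on $\mathcal L_V$ with $\eta=2$, $z_0\in K$, $p_0\neq0$ and $\rho_0<\rho_*$ has the following properties.*

1. *The iterates are bounded, $(p_t,y_t)\to0$, and $\mathcal L_V(x_t)\to0$. The conclusions of Lemma 4.3 hold for all time.*
2. *Either $z_t$ converges or $\operatorname{dist}(z_t,\mathcal A)\to0$.*
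3. *If $(p_0,y_0)\in\mathcal K$, then $\sum_t\mu_t=\infty$ and $\operatorname{dist}(z_t,\mathcal A)\to0$. If also $V$ has no zero on $\mathcal A$, the iterates do not converge.*

*If $\mathcal A=\{0\}$, then the origin is Lyapunov stable for gradient descent, and local convergence at the threshold holds there.*

### 4.3 Undecidability

We use the following result. "Globally asymptotically stable" (GAS) means that the origin is Lyapunov stable and attracts every solution.

> **Theorem** (Shevchenko et al., 2026, Theorem 1.1 with degree three). There is an integer $N$ for which the set of GAS homogeneous cubic vector fields on $\mathbb R^N$ with rational coefficients is recursively enumerable and undecidable.

**Theorem 4.6.** *There is a computable family of losses $\mathcal L_V$ on $\mathbb R^{2N+9}$, with rational coefficients and degree at most 138, such that gradient descent with $\eta=2=2/\lambda_{\max}(0)$ satisfies exactly one of the following on each member.*

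- **(C)** *The origin is Lyapunov stable, and every initialization in some neighborhood of it converges to a point of $\mathcal M$.*
- **(NC)** *Every neighborhood of the origin contains a nonempty open set of initializations whose iterates are bounded, have loss tending to zero, and do not converge.*

*No algorithm decides from the coefficients which alternative holds.*

By Lemma 4.1, every member satisfies the spectral gap and Morse–Bott assumptions. All members also have the same sharpness and the same first Lyapunov coefficient at each minimizer.

**Corollary 4.7.** *For every computable function $\Theta:\mathbb N\to\mathbb N_{>0}$, the family contains a loss of type (C), with some description length $\ell$, that has a nonconvergent initialization within distance $1/\Theta(\ell)$ of the origin.*

## 5 Illustrative Example

Take $n=2$, write $z^\perp=(-z_2,z_1)$, and compare

$$V_-(z)=-z,\qquad V_+(z)=(1-|z|^2)z+z^\perp .$$

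The resulting losses on $\mathbb R^9$ agree to seventh order along their common hyperplane of minimizers. For $V_-$, Theorem 4.5 gives local convergence at the origin.

For $V_+$, the unit circle attracts every nonzero point and contains no equilibrium. Choose any $z_0\ne0$, however small, and a sufficiently small $(p_0,y_0)$ in the cone of Theorem 4.5. The loss tends to zero and the iterates approach the unit circle in $\mathcal F$. By (5), the polar angle of $\tilde z_t$ increases by $\mu_t$ per step, up to a summable error. The iterates therefore go around the circle infinitely often, although the sharpness is constant on it.

These differences are specific to the threshold. For a general $\eta$, one step multiplies $p$ by $1-\eta\chi(|y|^{24})+O(p^2)$ and moves the other coordinates by $O(p^2)$. If $0<\eta<2$, then $p$ decays geometrically near the origin, so local convergence holds for every $V$. If $\eta>2$, the multiplier has modulus greater than one near every minimizer. An orbit can then converge to a minimizer only by landing on $\mathcal M$. Such initializations form a null set, since each $p_t$ is a nonzero polynomial in $x_0$.

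## 6 Conclusion

Under the spectral gap and Morse–Bott assumptions, one can give sufficient conditions for convergence at the EoS threshold. No computable condition is both necessary and sufficient, even for polynomial least squares with one residual. On the boundary of the region covered by Conditions 1 and 2, the drift along the minimizers can be an arbitrary polynomial vector field.

Our losses are constructed for this purpose and are highly degenerate along $\mathcal F$. We do not claim that standard architectures behave this way. We leave open whether undecidability persists when the flattest minimizer is unique, and in which dimension it first appears.

## Impact Statement

This is a theoretical study of the limits of convergence criteria. We foresee no direct societal effects.

## A Proofs

### A.1 Preliminaries

We write $|\cdot|$ for the Euclidean norm, and $Da$, $Db$ for Jacobians. In estimates for gradient descent, $c$, $C$ and implicit constants are positive and depend only on $V$ and $B$. They are uniform for $z$ within distance one of $B$. We take $\rho$ small enough that $1\le\theta\le3$ and every step has length less than one.

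By symmetry we may assume $p_0>0$. The sign-corrected update is

$$p_{t+1}=p_t\big(2\chi(g)-1+p\chi'(g)\partial_pg\big)=p_t(1+O(\rho)), \tag{6}$$

so $p$ stays positive. Since $|w|\le\rho/\sqrt3$ and $w-e=O(\|\xi\|_*^3)$, we also have $|e|\le\rho$.

Decompose $G=G_0+G_1+G_2$, where

$$G_1=\tfrac12p^6|e|^2,\qquad G_2=p^2(1-p^2)|y|^{24}-p^{26}.$$

We will compare all errors with

$$\alpha=p^2\rho^{24},\qquad \beta=p^6|e|^2,\qquad \mathcal D=\alpha+\beta .$$

Note that $p^4\rho^{12}|e|=\sqrt{\alpha\beta}\le\mathcal D$.

The definitions give

$$\partial_pG_0=O(p^7\rho^8),\quad \nabla_{u,v,r}G_0=O(p^8\rho^7),\quad \partial_p\sigma_i=O(p\rho^5),\quad \nabla_{u,v,r}\sigma_i=O(\rho^2),$$

and $g=O(p^6\rho^8+p^4\rho|e|+\rho^{24})$. Put

$$\Phi=\sigma_1Da+\sigma_2Db=O(\rho^3),\qquad \zeta=24\theta p^2(1-p^2)|y|^{22}\ge0 .$$

Then (2) becomes

$$\begin{aligned}
\Delta p&=\theta\,\partial_pG_0+O(p^5\rho|e|+p\rho^{24}),\\
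\Delta(u,v,r)&=-\theta\nabla_{u,v,r}G_0+O(p^6\rho^2|e|+p^2\rho^{23}),\\
\Delta w&=-\theta p^6e-\zeta w,\\
\Delta z&=\theta p^6\Phi^\top e .
\end{aligned} \tag{7}$$

Squaring each term gives

$$|\Delta x|^2+p^2g^2=O(\rho^4\mathcal D). \tag{8}$$

For a fixed polynomial $h$, write $\mathrm dh=\langle\nabla h,\Delta x\rangle$. The operation $\mathrm d$ obeys the chain rule exactly. By Taylor's theorem and (8),

$$\Delta h=\mathrm dh+O(\rho^4\mathcal D). \tag{9}$$

Finally, put $J=p^8\rho^9+p^6\rho^4|e|+p^2\rho^{25}$. From (7) and the identity $\mathrm de=\Delta w-a\,\mathrm d\sigma_1-b\,\mathrm d\sigma_2-\Phi\Delta z$, we obtain

$$\mathrm d\sigma_i=O(J),\qquad \mathrm de=-\theta p^6e-\zeta w+O(J), \tag{10}$$

$$|e|J\le\rho\sqrt{\alpha\beta}+\rho^4\beta+\rho^2\alpha=O(\rho\mathcal D). \tag{11}$$

### A.2 Proof of Proposition 3.1

**Coordinates.** On the part of the ellipsoid where $p,v>0$, use the coordinates

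$$q_1=\frac{p^2r}{v^3}-1,\qquad q_2=\frac uv,\qquad s=\frac{p^2}{v^2}.$$

With $Q=q/\delta^2$, equation (3) reads

$$G_0=(pv)^8\delta^4\,\Gamma(Q),\qquad \Gamma(Q)=Q_1Q_2+\delta\big(\tfrac12Q_1^2+\tfrac13Q_2^4+\tfrac12\big).$$

The derivative of a function $f$ along $Z$ is $[f,G_0]$, where

$$[f,h]=f_ph_p-f_uh_u-f_vh_v-f_rh_r .$$

For $\nu=p^2-u^2-v^2-r^2$, Euler's identity gives $[\nu,G_0]=32G_0$.

On the curve $q=0$ we have $r=v/s$, $\nabla q_1=(2/p,0,-3/v,1/r)$ and $\nabla q_2=(0,1/v,0,0)$. Hence, on this curve,

$$v^2\big([q_i,q_j]\big)_{i,j}=\operatorname{diag}(\kappa,-1),\qquad \kappa=\frac4s-9-s^2,$$

and

$$\nu=\frac{s^3-s^2-1}{s^3+s^2+5},\qquad \frac{d\nu}{ds}=-\frac{2s^2\kappa}{(s^3+s^2+5)^2}.$$

The function $\kappa$ has negative derivative in $s$ and equals $2$ at a unique $s_0>0$. There $d\nu/ds<0$. Thus $(q_1,q_2,\nu)$ are analytic coordinates near the corresponding point $(0,0,\nu_0)$, and

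$$\kappa(\nu_0)=2,\qquad \frac{d\kappa}{d\nu}(\nu_0)>0 .$$

Multiply $Z$ by the positive function $v^2/(pv)^8$, which changes neither its orbits nor their stability. Write $\Gamma_i=\partial\Gamma/\partial Q_i$, and let $\bar v(\nu)$ be the value of $v$ on $q=0$. For bounded $Q$, the equations become

$$\dot Q_1=\kappa(\nu)\Gamma_1+O(\delta^2),\qquad \dot Q_2=-\Gamma_2+O(\delta^2),\qquad \dot\nu=\delta^4\big(32\bar v^2\,\Gamma+O(\delta^2)\big). \tag{12}$$

The right sides are analytic in $(Q,\nu,\delta)$, including at $\delta=0$.

**The return map.** At $\delta=0$, system (12) is a harmonic oscillator with period $T=2\pi/\sqrt\kappa$. It conserves $\nu$ and $I=Q_1^2/\kappa+Q_2^2$. The time averages of $Q_1^2$ and $Q_2^4$ are $\kappa I/2$ and $3I^2/8$.

The return map $(I,\nu)\mapsto(I^+,\nu^+)$ to the transversal $\{Q_1=0,\ Q_2>0\}$ is therefore defined and analytic for $(I,\nu,\delta)$ near $(2,\nu_0,0)$. Since

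$$\dot I=2\delta\big(Q_1^2-\tfrac43Q_2^4\big)+O(\delta^2),$$

we have $I^+-I=\delta TI(\kappa-I)+O(\delta^2)$.

To integrate $\dot\nu$, use the identity

$$\Gamma=\tfrac34Q_1\Gamma_1+\tfrac14Q_2\Gamma_2+\delta\big(\tfrac12-\tfrac14Q_1^2\big).$$

By (12), over one return $\int Q_1\Gamma_1=O(\delta^2)$ and $\int Q_2\Gamma_2=-\frac12(I^+-I)+O(\delta^2)$. Hence

$$\int\Gamma=\frac{\delta T}8\big(I^2-2\kappa I+4\big)+O(\delta^2).$$

It follows that $I^+=I+\delta H_1$ and $\nu^+=\nu+\delta^5H_2$, where $H=(H_1,H_2)$ is analytic and

$$H|_{\delta=0}=\big(TI(\kappa-I),\ \ 4\bar v^2T(I^2-2\kappa I+4)\big).$$

**The fixed point.** The map $H|_{\delta=0}$ vanishes at $(2,\nu_0)$. Its Jacobian there is upper triangular, with negative diagonal entries $-2T$ and $-16\bar v^2T\,d\kappa/d\nu$. The implicit function theorem gives a nearby zero of $H$ for small $\delta$, and hence a periodic orbit.

At this zero, the derivative of the return map is the identity plus $\operatorname{diag}(\delta,\delta^5)DH$. The latter matrix has trace $-2T\delta+O(\delta^2)$ and a positive determinant of order $\delta^6$. For small $\delta>0$, its eigenvalues are therefore real, negative and $O(\delta)$. Both multipliers lie in $(0,1)$, so the orbit is asymptotically stable.

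The orbit lies in the chart $p,v>0$. In the $Q$ coordinates it is close to the ellipse $I=2$, so $u=v\delta^2Q_2$ changes sign. ∎

### A.3 Proof of Lemma 4.1

Put $m=|y|^{24}$. Since $g=m-p^2m+O(p^4)$,

$$\mathcal L_V=\tfrac12\chi(m)p^2-\tfrac12m\chi'(m)p^4+O(p^6).$$

We have $\chi(0)=1$ and $\chi'>0$ on $[0,\infty)$. This proves statements 1 and 2. It also shows that the tangential gradient of the sharpness vanishes exactly when $y=0$.

Gan (2026a) defines

$$c_1=\frac\eta2\nabla^3\mathcal L[v_{\max}]^2[h]-\frac\eta6\nabla^4\mathcal L[v_{\max}]^4,\qquad h=(\nabla^2\mathcal L)^\dagger\,\nabla^3\mathcal L[v_{\max}]^2,$$

where $v_{\max}$ is the top unit eigenvector. Here $v_{\max}$ is the $p$-direction. By evenness, $\nabla^3\mathcal L_V[v_{\max}]^2$ is tangent to $\mathcal M$, so $h=0$. Thus $c_1=2\eta m\chi'(m)$, which proves statement 3.

On $y=0$ we have $e=0$, $g=-p^{24}$ and $\nabla_{y,z}\,g=0$. Statement 4 follows from (2) after restoring the sign of $p$.

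Finally, $V$ enters $g$ only through $\sigma_2b$ in the term $\frac12p^4|e|^2$, and $p^2$ divides $\sigma_2$. The difference of any two losses $\mathcal L_V$ is therefore divisible by $p^8$. This proves statement 5. ∎

### A.4 Proof of Lemma 4.2

Give $w$ weight $-3$ and $z$ weight $0$. The operator

$$\mathcal W=p\partial_p-u\partial_u-v\partial_v-5r\partial_r-3\langle w,\nabla_w\rangle$$

multiplies each monomial by its weight. Both $\sigma_1$ and $\sigma_2$ have weight $-3$, and so does $e$. Hence $\mathcal WG_0=\mathcal WG_1=0$. Also,

$$\mathcal WG_2=p^2|y|^{22}\big(2|y|^2-24(\rho^2-p^2)\big)-26p^{26}+O(\rho^2\alpha).$$

Since $|y|^2\le\rho^2-p^2\le5|y|^2$, this lies between $-C\alpha$ and $-c\alpha$ for small $\rho$. By (2) and (8), $\Delta(\rho^2)=2\theta\,\mathcal WG+O(\rho^4\mathcal D)$. Therefore

$$-C\alpha-C\rho^4\beta\ \le\ \Delta(\rho^2)\ \le\ -c\alpha+C\rho^4\beta. \tag{13}$$

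Next, $\langle e,w\rangle\ge-|e|\,|w-e|\ge-C\rho^4$, so $-\zeta\langle e,w\rangle\le C\rho^2\alpha$. Equations (9)–(11) now give

$$\Delta(|e|^2)\le-2\theta\beta+C\rho\mathcal D .$$

Thus $\mathcal E=\rho^2+|e|^2$ satisfies, for small $\rho$,

$$\rho^2\le\mathcal E\le2\rho^2,\qquad \Delta\mathcal E\le-c\mathcal D. \tag{14}$$

By induction, $\rho$ stays small and $\mathcal E$ decreases up to time $t_B$. This proves $\rho_t\le\sqrt2\rho_k$. Moreover, $\sqrt{\mathcal E_t}-\sqrt{\mathcal E_{t+1}}\ge c\mathcal D_t/\rho_t$, so

$$\sum_{t<t_B}\mathcal D_t/\rho_t\le C\rho_0. \tag{15}$$

Suppose that $t_B=\infty$ and that $\mathcal E_t$ has a positive limit. Then $\rho_t$ is bounded below, and $\sum\alpha_t<\infty$ forces $p_t\to0$. Hence $\liminf|y_t|>0$. By (6),

$$p_{t+1}/p_t=2\chi(|y_t|^{24})-1+O(p_t^2)>1$$

for all large $t$. This contradicts $0<p_t\to0$. Therefore $\rho_t\to0$. ∎

### A.5 Proof of Lemma 4.3

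The definitions give $Da^\top a=z$, $Da^\top b=V$ and $\langle a,b\rangle=0$. Differentiating the last identity gives $Db^\top a=-V$.

Set $\tilde z=z+\Psi$, where

$$\Psi=\Phi^\top w-\tfrac12\sigma_1^2z+\sigma_1\sigma_2V-\tfrac12\sigma_2^2\,Db^\top b=O(\rho^4).$$

Regard $\Psi$ as a function of $(\sigma_1,\sigma_2,w,z)$. Differentiate, and then substitute $w=e+\sigma_1a+\sigma_2b$. The identities above yield

$$\partial_{\sigma_1}\Psi=2\sigma_2V+Da^\top e,\qquad \partial_{\sigma_2}\Psi=Db^\top e,\qquad \partial_w\Psi=\Phi^\top .$$

Since $Da$ is constant and $\sigma_2=O(\rho^7)$, we also have $\partial_z\Psi=O(\rho^6)$. The chain rule and (10) give

$$\mathrm d\tilde z=2\sigma_2\,\mathrm d\sigma_1\,V+(\Delta z+\Phi^\top\Delta w)+O(|e|J)+O(\rho^6|\Delta z|).$$

We bound the last three terms in order.

- By (7), $\Delta z+\Phi^\top\Delta w=-\zeta\Phi^\top w=O(\rho^2\alpha)$.
- By (11), $|e|J=O(\rho\mathcal D)$.
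- By (7), $\rho^6|\Delta z|\le Cp^6\rho^9|e|\le C\sqrt{\alpha\beta}/\rho$.

For the main term, (7) and $\partial_uG_0=p^8v^2P_u$ give

$$2\sigma_2\,\mathrm d\sigma_1=-6p^2u^2P_u\,\Delta u=\mu+O\big(p^6\rho^{11}|e|+p^2\rho^{32}\big)=\mu+O(\rho\mathcal D).$$

Together with (9), this proves $\Delta\tilde z=\mu V(z)+O(\mathcal D/\rho)$.

Since $\mu\le Cp^2\rho^{22}$, both $\mu|V(z)-V(\tilde z)|$ and $\mu^2$ are $O(\alpha)$. Thus (5) holds with $|\epsilon_t|+\mu_t^2\le C\mathcal D_t/\rho_t$. Summing with (15) completes the proof. ∎

### A.6 Proof of Lemma 4.4

Assume $t_B=\infty$. By (13),

$$\rho_{t+1}^2\ge\rho_t^2\,(1-C\rho_t^{24}-C\beta_t).$$

We know that $\rho_t\to0$ and $\sum\beta_t<\infty$. Consequently

$$\sum_t\rho_t^{24}=\infty. \tag{16}$$

We will divide time into blocks on which $\sum\mu_t\ge c\sum\rho_t^{24}$.

**A trapping neighborhood.** Let $\varphi^\tau$ be the flow of $Z$, and put $M(\xi)=6p^{10}u^2v^2P_u^2$. This polynomial is nonnegative and homogeneous of degree 24. The derivative of $u^2$ along $Z$ is $-2p^8v^2uP_u$, and $u^2$ is not constant on the orbit of Proposition 3.1. So $M$ does not vanish identically on that orbit.

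By asymptotic stability, we can choose a compact neighborhood $U$ of the orbit in the unit ellipsoid, and constants $T,c_0>0$, such that every $\xi\in U$ satisfies

$$\varphi^T(\xi)\in\operatorname{int}U,\qquad p(\varphi^\tau\xi)\ge2c_0\ \text{ for all }\tau\ge0,\qquad \int_0^TM(\varphi^\tau\xi)\,d\tau\ge2c_0. \tag{17}$$

Let $\varepsilon\in(0,1)$ be a constant chosen below. Call a time $t_0$ *good* if, with $R=\|\xi_{t_0}\|_*$, we have $\xi_{t_0}/R\in U$ and $|e_{t_0}|\le\varepsilon R$. In what follows, $c$ and $C$ do not depend on $\varepsilon$ or $t_0$. Note that $R\le\sqrt2\rho_*$.

**One block.** Let $t_0$ be good. Set

$$\hat\xi_t=\xi_t/R,\qquad h_t=\theta_tR^{14},\qquad \tau_t=\sum_{t_0\le k<t}h_k .$$

Let $t_1$ be the first time with $\tau_{t_1}\ge T$. Then $cR^{-14}\le t_1-t_0\le CR^{-14}$. Since $|w_{t_0}|\le\varepsilon R+CR^3$, Lemma 4.2 gives $\rho_t\le CR$ for all $t\ge t_0$.

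We show by induction on $t\in[t_0,t_1]$ that

$$|\hat\xi_t-\varphi^{\tau_t}(\hat\xi_{t_0})|\le C(\varepsilon+R^2)\le c_0. \tag{18}$$

Suppose this holds at all times $k$ with $t_0\le k<t$. At those times $p_k\ge c_0R$, by (17). Equations (9) and (10) give

$$e_{k+1}=(1-\theta_kp_k^6)\,e_k+O(R^{10}|e_k|+R^{17}).$$

Hence, for $t_0\le k\le t$,

$$|e_k|\le(1-cR^6)^{k-t_0}\varepsilon R+CR^{11}. \tag{19}$$

The field $Z$ is homogeneous of degree 15, so (7) gives, for $t_0\le k<t$,

$$\hat\xi_{k+1}=\hat\xi_k+h_kZ(\hat\xi_k)+O(R^5|e_k|+R^{24}).$$

By (19) and the bound on $t_1-t_0$, these errors sum to $O(\varepsilon+R^2)$. All points lie in a fixed bounded set, the steps are $O(R^{14})$, and $\tau_t\le T+1$. The discrete Grönwall estimate for Euler's method gives the first inequality of (18). The second holds once $\varepsilon$ and $\rho_*$ are small. This closes the induction.

Choose $\varepsilon$, and then $\rho_*$, small enough that (17) and (18) also imply

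$$\|\xi_{t_1}\|_*\ge R/2,\qquad \xi_{t_1}/\|\xi_{t_1}\|_*\in U,\qquad \sum_{t_0\le t<t_1}h_tM(\hat\xi_t)\ge c_0 .$$

The choice is uniform because $\varphi^T(U)$ is a compact subset of $\operatorname{int}U$. By (19),

$$|e_{t_1}|\le R\exp(-cR^{-8})+CR^{11}\le\varepsilon R/2$$

after decreasing $\rho_*$ again. Thus $t_1$ is good. Furthermore,

$$\sum_{t_0\le t<t_1}\mu_t=R^{10}\sum_{t_0\le t<t_1}h_tM(\hat\xi_t)\ \ge\ c_0R^{10}\ \ge\ c\sum_{t_0\le t<t_1}\rho_t^{24}. \tag{20}$$

**The cone.** Define

$$\mathcal K=\big\{(\xi,w):\ \xi\ne0,\ \ \xi/\|\xi\|_*\in\operatorname{int}U,\ \ |w|<\tfrac\varepsilon2\|\xi\|_*\big\}.$$

Since $e-w=O(\|\xi\|_*^3)$, time $0$ is good for every sufficiently small initialization in $\mathcal K$. Summing (20) over consecutive blocks and using (16) proves the lemma. ∎

### A.7 Proof of Theorem 4.5

We use the converse Lyapunov theorem (Wilson, 1969). On the open basin of a compact, invariant, asymptotically stable set $\mathcal A$, there is a smooth function $W\ge0$ that has compact sublevel sets, vanishes exactly on $\mathcal A$, and satisfies $\langle\nabla W,V\rangle<0$ off $\mathcal A$.

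Let $S=\{W\le\max_KW+1\}$, and let $B$ be a closed ball containing all points within distance one of $S$. Apply Lemmas 4.2–4.4 with this ball.

Suppose $\tilde z_k\in S$ for all $k\le t$. For small $\rho_*$, the bound $|\tilde z_k-z_k|\le C\rho_k^4$ shows that $t<t_B$. Each segment $[\tilde z_k,\tilde z_{k+1}]$ lies in a fixed compact neighborhood of $S$ inside the basin. Taylor's theorem and (5) give

$$W(\tilde z_{k+1})\le W(\tilde z_k)+\mu_k\langle\nabla W,V\rangle(\tilde z_k)+C(|\epsilon_k|+\mu_k^2). \tag{21}$$

Summing,

$$W(\tilde z_{t+1})\le W(\tilde z_0)+C\rho_0. \tag{22}$$

For small $\rho_*$ this puts $\tilde z_{t+1}$ in $S$. By induction $t_B=\infty$, and statement 1 follows from Lemmas 4.2 and 4.3.

If $\sum\mu_t<\infty$, then (5) shows that $\tilde z_t$ converges, and so does $z_t$.

Suppose instead that $\sum\mu_t=\infty$. By (21), $W(\tilde z_t)$ converges and

$$\sum_t\mu_t\,|\langle\nabla W,V\rangle(\tilde z_t)|<\infty .$$

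If the limit of $W(\tilde z_t)$ were positive, compactness would bound $|\langle\nabla W,V\rangle(\tilde z_t)|$ away from zero for large $t$. This is impossible, so $\operatorname{dist}(z_t,\mathcal A)\to0$. Statement 2 follows.

Still assuming $\sum\mu_t=\infty$, suppose that $z_t\to z_\infty$. Then $z_\infty\in\mathcal A$. If $V(z_\infty)\ne0$, equation (5) gives $\langle V(z_\infty),\tilde z_t\rangle\to\infty$, contradicting boundedness. With Lemma 4.4, this proves statement 3.

Finally, let $\mathcal A=\{0\}$, and take $K$ to be a small closed ball around $0$. Initializations with $p_0=0$ are fixed points in $\mathcal M$. The others converge to a point of $\mathcal F$, by statements 1 and 2. Lyapunov stability follows from (22) and $\rho_t\le\sqrt2\rho_0$. ∎

### A.8 Proof of Theorem 4.6

Let $F$ be a homogeneous cubic field on $\mathbb R^N$ with rational coefficients. After multiplying by a computable positive rational, we may assume $|F(X)|\le\frac12|X|^3$. This does not affect whether $F$ is GAS. For $z=(X,Y)\in\mathbb R^N\times\mathbb R^2$, define $V$ by

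$$\dot X=(1-|X|^2)\big(F(X)+|X|^4X\big),\qquad \dot Y=(2|X|^2-1-|Y|^2)\,Y+Y^\perp. \tag{23}$$

The degrees of $V$, $e$, $g$ and $\mathcal L_V$ are at most $7$, $15$, $34$ and $138$. The coefficients of $\mathcal L_V$ are rational and computable from those of $F$.

**An attractor without equilibria.** Write $X=R\omega$ with $|\omega|=1$, and put $f(\omega)=\langle\omega,F(\omega)\rangle\in[-\frac12,\frac12]$. Then

$$\dot R=(1-R^2)R^3\big(f(\omega)+R^2\big),\qquad \frac d{dt}|Y|^2=2|Y|^2\big(2R^2-1-|Y|^2\big).$$

If $R^2>1/2$, then $R$ tends monotonically to $1$, and $|Y|\to1$ provided $Y\neq0$. These equations show that

$$\mathcal A=\{|X|=|Y|=1\}$$

is invariant and asymptotically stable, with basin containing $\{|X|^2>1/2,\ Y\ne0\}$. On $\mathcal A$ we have $V=(0,Y^\perp)\ne0$. All of this holds for every $F$.

**Behavior near the origin.** We use the standard polar reduction, as in Korda (2026) and Shevchenko et al. (2026). For $0<R<1$, change time by $d\tau=(1-R^2)R^2dt$. The $X$ equation becomes

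$$\frac{d\omega}{d\tau}=F(\omega)-f(\omega)\omega,\qquad \frac{d\log R}{d\tau}=f(\omega)+R^2. \tag{24}$$

With $d\tau=R^2dt$, the equation $\dot X=F(X)$ gives the same system without the term $R^2$. In both systems, $R$ is bounded away from zero on bounded $\tau$-intervals. Such intervals therefore take finite original time, provided that for (23) $R$ also stays away from $1$.

Let $\Lambda(\tau,\omega_0)=\int_0^\tau f(\omega(\tau'))\,d\tau'$ along the common angular flow. There are two cases.

*Case 1: for every $\omega_0$, some $\tau>0$ has $\Lambda(\tau,\omega_0)<0$.* By compactness of the sphere, there are $T,c'>0$ such that every $\omega_0$ has $\Lambda(\tau,\omega_0)\le-c'$ for some $\tau\le T$. Concatenating these intervals gives $\Lambda(\tau,\omega_0)\le C-c\tau$ for all $\tau$ and $\omega_0$. Hence $F$ is GAS.

In (24), as long as $R^2\le\min(c,1)/2$, we have $R(\tau)\le R_0\exp(C-c\tau/2)$. For small $R_0$ this bound therefore holds for all time. When $R^2\le1/4$, the variable $Y$ contracts exponentially. So $\{0\}$ is asymptotically stable for $V$, and Theorem 4.5 gives (C).

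*Case 2: some $\omega_0$ has $\Lambda(\tau,\omega_0)\ge0$ for all $\tau\geq 0$.* The solution of $\dot X=F(X)$ from $R_0\omega_0$ has $R\ge R_0$, so $F$ is not GAS.

For (24), the same initial condition also gives $R\ge R_0$. Integrating (24) then gives

$$\log R(\tau)\ge\log R_0+R_0^2\tau$$

as long as $R<1$. Thus $R^2$ exceeds $1/2$ in finite time, however small $R_0>0$ is. Every point $(R_0\omega_0,Y_0)$ with $0<R_0<1$ and $Y_0\ne0$ therefore belongs to the open basin of $\mathcal A$.

These points accumulate at the origin. Apply Theorem 4.5 with $K$ a small closed ball around such a point. The open set

$$\{(p,y)\in\mathcal K:\ \rho<\rho_*\}\times\operatorname{int}K$$

consists of initializations with bounded, nonconvergent iterates and vanishing loss. After shrinking $K$ and $\rho_*$, it fits inside any prescribed neighborhood of the origin. This is (NC).

The alternatives (C) and (NC) exclude each other, and (C) holds exactly when $F$ is GAS. An algorithm distinguishing them would contradict the theorem of Shevchenko et al. ∎

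### A.9 Proof of Corollary 4.7

Suppose the claim fails for some $\Theta$. Given $F$, compute the loss of Section A.8, its description length $\ell$, and $\varrho=1/(2\Theta(\ell))$. Consider the statement:

> Some rational $X_0$ with $|X_0|<\varrho$ has a solution of the $X$ equation in (23) that satisfies $|X|^2>1/2$ at some positive integer time.

If $F$ is not GAS, the statement holds by Case 2 and continuous dependence on initial conditions.

Conversely, suppose the statement holds. Then $(X_0,Y_0)$ lies in the basin of $\mathcal A$ for arbitrarily small $Y_0\ne0$. Theorem 4.5 gives a nonconvergent initialization within distance $1/\Theta(\ell)$ of the origin. By our supposition the loss is not of type (C), so $F$ is not GAS.

The statement is semidecidable. The solutions stay in the unit ball, where the field has computable derivative bounds. One can therefore search over initial points, times and precisions using Euler's method with a rigorous error bound.

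The fields that are not GAS would thus form a recursively enumerable set. The GAS fields are also recursively enumerable, so GAS would be decidable. This contradicts the theorem of Shevchenko et al. ∎
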